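\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bN}{\mathbf{N}}

\title{A short proof of the convergence of spectral collocation\\ boundary controls for the wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boumimez and Castro studied the Legendre collocation approximation of degree $N$ of the wave equation on $(-1,1)$, with one Dirichlet control and two artificial controls. For $T>4(2+N^{-1})$ and suitably discretized data, they proved that there are exact discrete controls converging to a control of the wave equation, with the artificial ones tending to zero. We give a short proof that uses no observability inequality and no spectral analysis. It rests on one identity: the normalized moments of a continuous solution against the Lagrange polynomials solve the collocation system exactly, with explicit artificial controls. The proof works for all $T\ge4$, which is optimal for convergence, and any control can be prescribed as the limit. It extends to a square controlled on two adjacent sides, for $T>4\sqrt2$.
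\end{abstract}

\section{Introduction}

Let $\Omega=(-1,1)^d$, with $d=1$ or $2$, and let $\Gamma$ be the part of $\partial\Omega$ where some coordinate equals $1$. We study the system
\begin{equation}\label{wave}
\begin{cases}
u_{tt}-\Delta u=0&\text{in }Q=(0,T)\times\Omega,\\
u=f&\text{on }(0,T)\times\Gamma,\\
u=0&\text{on }(0,T)\times(\partial\Omega\setminus\Gamma),\\
u(0)=u^0,\quad u_t(0)=u^1&\text{in }\Omega,
\end{cases}
\end{equation}
where $(u^0,u^1)\in L^2\times H^{-1}$ and $f\in L^2((0,T)\times\Gamma)$. We write $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$ and for its extension to $H^{-1}\times H^1_0$. The solution of \eqref{wave} is the unique $u\in C([0,T];L^2)\cap C^1([0,T];H^{-1})$ that takes the initial data and satisfies
\begin{equation}\label{weak}
\frac{d^2}{dt^2}(u,v)=(u,\Delta v)-\int_\Gamma f\,\partial_\nu v,\qquad v\in H^2\cap H^1_0,
\end{equation}
in the sense of distributions on $(0,T)$. We call $f$ a \emph{control} if $u(T)=u_t(T)=0$. All data have a control if $d=1$ and $T\ge4$, or if $d=2$ and $T>4\sqrt2$ (see \cite{Lions}).

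Standard discretizations of \eqref{wave} are not uniformly controllable, so their controls need not converge; see \cite{GLL} and the survey \cite{Zuazua}. Known remedies include filtering, regularization and mixed finite elements \cite{CM}. A classification of one-dimensional schemes built from a repeated cell is given in \cite{Aydin}. For Legendre--Galerkin approximations the loss of uniformity was proved by Boulmezaoud and Urquiza \cite{BU}, and several remedies were tested numerically by Gagnon and Urquiza \cite{GU}.

Boumimez and Castro \cite{BC} introduced a collocation scheme with additional, artificial controls. Their main result \cite[Theorems 1 and 2]{BC} is that, for $d=1$ and $T>4(2+N^{-1})$, this scheme is exactly controllable and its controls can be chosen to converge. They first obtain a uniform observability inequality by multipliers, a step extended to elasticity in \cite{BC2}. They then pass to the limit in the Hilbert Uniqueness Method (HUM), using five quantitative estimates on the discrete eigenvalues and eigenfunctions. The case $d=2$ is stated with a sketch of proof. We know of no other proof of these results.

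Our proof starts from the fact that the scheme is an exact image of the continuous equation. Let $d=1$, and let $\Psi_i$ and $\omega_i$ be the Lagrange polynomial and the quadrature weight of an interior node. If $u$ solves \eqref{wave}, then the numbers $(u(t),\Psi_i)/\omega_i$ are the nodal values of a discrete solution with the \emph{same} boundary value $f$. The moments at the two boundary nodes are left over, and they give the artificial controls. So d'Alembert's formula yields discrete controllability, and the density of polynomials yields convergence. The only external facts about the discretization that we use are the textbook properties \eqref{exact}--\eqref{equiv} of the quadrature rule and its weights.

The argument also gives more than the original statement. It reaches the time $T=4$, which confirms the expectation in \cite[Remark 1]{BC} that the time obtained there is not optimal, and it allows any control as the limit.

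The scheme, and formula \eqref{G} for the action of the artificial controls, are due to \cite{BC}; we reprove that formula. Our identity can be viewed as the transpose of the error equation of Gottlieb and Orszag \cite{GO}, which \cite{BC} applies to the adjoint system. The idea of absorbing the residual of a polynomial approximation into a few fixed polynomials goes back to the tau method of Lanczos \cite{Lanczos}.

Section 2 contains the statements and the complete proof for $d=1$. Section 3 treats the square, and Section 4 checks the identity by hand in the smallest case. The Appendix, which the main theorems do not use, shows for $d=1$ that the discrete HUM controls converge as well.

\section{The 1-d wave equation}

Throughout this section $\Omega=(-1,1)$, and \eqref{weak} becomes
\begin{equation}\label{weak1}
\frac{d^2}{dt^2}(u,v)=(u,v_{xx})-f(t)\,v_x(1),\qquad v\in H^2\cap H^1_0 .
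\end{equation}

\subsection{Approximation by the spectral collocation method}

Let $N\ge2$. Denote by $\mathbb P_N$ the polynomials of degree at most $N$, and by $V_N$ those that vanish at $\pm1$ (the space $\mathbb P_N^{Di}$ of \cite{BC}). The union of the spaces $V_N$ is dense in $H^1_0$, and hence in $L^2$ and $H^{-1}$.

Let $-1=x_0<\dots<x_N=1$ be the Legendre--Gauss--Lobatto nodes, $\omega_i>0$ their weights, and $\Psi_i\in\mathbb P_N$ the Lagrange polynomials, $\Psi_i(x_j)=\delta_{ij}$. Set $(p,q)_N=\sum_{i=0}^N\omega_i\,p(x_i)q(x_i)$ and $\|p\|_N^2=(p,p)_N$. It is classical (see \cite{BM,CHQZ}) that $\omega:=\omega_0=\omega_N=2/(N(N+1))$ and that
\begin{align}
&(p,q)_N=(p,q)&&\text{if }pq\in\mathbb P_{2N-1},\label{exact}\\
&|p|_{L^2}\le\|p\|_N\le\sqrt3\,|p|_{L^2}&&\text{if }p\in\mathbb P_N.\label{equiv}
\end{align}

The discrete control problem of \cite{BC} is the following. For $u^{0,N},u^{1,N}\in V_N$ and $f^N,g_R^N,g_L^N\in L^2(0,T)$, let $u^N(t)\in\mathbb P_N$ solve
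\begin{equation}\label{disc}
\begin{cases}
(u^N_{tt}-u^N_{xx})(t,x_i)=g_R^N(t)\,G_R^N(x_i)+g_L^N(t)\,G_L^N(x_i),&0<i<N,\\
u^N(t,1)=f^N(t),\quad u^N(t,-1)=0,\\
u^N(0,x_i)=u^{0,N}(x_i),\quad u^N_t(0,x_i)=u^{1,N}(x_i),&0<i<N,
\end{cases}
\end{equation}
where, with $h^R=\frac{1+x}2-\Psi_N\in V_N$ and $h^L=\frac{1-x}2-\Psi_0\in V_N$,
\[
G_R^N=\frac1{\sqrt\omega}\Big(h^R_{xx}+\frac{\Psi_{N,x}}{\omega}\Big),\qquad
G_L^N=\frac1{\sqrt\omega}\Big(h^L_{xx}-\frac{\Psi_{0,x}}{\omega}\Big).
\]
This is a linear system of ordinary differential equations for the interior nodal values, with a unique solution in $H^2(0,T)$. We call $f^N,g_R^N,g_L^N$ \emph{discrete controls} if
\begin{equation}\label{final}
u^N(T,x_i)=u^N_t(T,x_i)=0,\qquad 0<i<N.
\end{equation}

The next two statements contain Theorems 1 and 2 of \cite{BC}.

\begin{theorem}\label{th1}
If $T\ge4$, all data $(u^{0,N},u^{1,N})\in V_N\times V_N$ have discrete controls $f^N,g_R^N,g_L^N\in L^2(0,T)$.
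\end{theorem}

\begin{theorem}\label{th2}
Every $(u^0,u^1)\in L^2\times H^{-1}$ is the limit in $L^2\times H^{-1}$ of a sequence $(u^{0,N},u^{1,N})\in V_N\times V_N$ with the following property. For every $T\ge4$ system \eqref{wave} has a control, and for each such control $f$ the data $(u^{0,N},u^{1,N})$ have discrete controls satisfying
\[
f^N\to f,\qquad g_R^N\to0,\qquad g_L^N\to0\qquad\text{in }L^2(0,T),\text{ as }N\to\infty.
\]
If $u^0$ (resp.\ $u^1$) is continuous on $[-1,1]$, then $u^{0,N}$ (resp.\ $u^{1,N}$) may be taken to be the element of $V_N$ that interpolates it at the interior nodes.
\end{theorem}

\begin{remark}
Theorem \ref{th2} fails for $T<4$, because then, as is well known, some data of \eqref{wave} have no control.
\end{remark}

\subsection{Existence of discrete controls: proof of Theorem \ref{th1}}

For $z\in H^{-1}$ define $\Pi_Nz\in V_N$ by $(\Pi_Nz)(x_i)=(z,\Psi_i)/\omega_i$ for $0<i<N$. Equivalently,
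\begin{equation}\label{Pi}
(\Pi_Nz,v)_N=(z,v),\qquad v\in V_N.
\end{equation}
We also set $e_R^N=\Psi_N/\sqrt\omega$ and $e_L^N=\Psi_0/\sqrt\omega$.

\begin{lemma}\label{key}
Let $z\in L^2$ and $c\in\mathbb R$, and put
\[
U=\Pi_Nz+c\,\Psi_N,\qquad a=\sqrt\omega\,c-(z,e_R^N),\qquad b=-(z,e_L^N).
\]
Then $(U_{xx}+aG_R^N+bG_L^N,v)_N=(z,v_{xx})-c\,v_x(1)$ for all $v\in V_N$.
\end{lemma}

\begin{proof}
The products of polynomials below have degree at most $2N-1$. By \eqref{exact} we may therefore pass freely between sums and integrals. Integration by parts gives
\begin{equation}\label{G}
\begin{aligned}
\sqrt\omega\,(G_R^N,v)_N&=(h^R,v_{xx})-v_x(1)=-\omega\,v_{xx}(1),\\
\sqrt\omega\,(G_L^N,v)_N&=(h^L,v_{xx})+v_x(-1)=-\omega\,v_{xx}(-1),
\end{aligned}
\end{equation}
where we used $(\frac{1\pm x}2,v_{xx})=\pm v_x(\pm1)$. Since $U(-1)=0$, it also gives
\begin{equation}\label{green}
(U_{xx},v)_N=(U,v_{xx})_N-U(1)\,v_x(1).
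\end{equation}
As $U(1)=c$, the quantity $(U_{xx}+aG_R^N+bG_L^N,v)_N+c\,v_x(1)$ equals
\[
\sum_{i=1}^{N-1}(z,\Psi_i)\,v_{xx}(x_i)+(\omega c-\sqrt\omega\,a)\,v_{xx}(1)-\sqrt\omega\,b\,v_{xx}(-1)
=\sum_{i=0}^{N}(z,\Psi_i)\,v_{xx}(x_i).
\]
The last sum is $(z,v_{xx})$, because $v_{xx}=\sum_{i=0}^Nv_{xx}(x_i)\Psi_i$.
\end{proof}

\begin{proposition}\label{transfer}
If $u$ solves \eqref{wave}, then $u^N=\Pi_Nu+f\,\Psi_N$ solves \eqref{disc} with data $(\Pi_Nu^0,\Pi_Nu^1)$ and
\begin{equation}\label{controls}
f^N=f,\qquad g_R^N=\sqrt\omega\,f-(u,e_R^N),\qquad g_L^N=-(u,e_L^N).
\end{equation}
In particular, if $f$ is a control, then \eqref{controls} are discrete controls for these data.
\end{proposition}

\begin{proof}
Let $0<i<N$, so that $\omega_i\,u^N(t,x_i)=(u(t),\Psi_i)$. Apply \eqref{weak1} and then Lemma \ref{key}, with $v=\Psi_i$, $z=u(t)$ and $c=f(t)$:
\[
\omega_i\,u^N_{tt}(t,x_i)=(u,\Psi_{i,xx})-f\,\Psi_{i,x}(1)=\omega_i\,\big(u^N_{xx}+g_R^NG_R^N+g_L^NG_L^N\big)(t,x_i).
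\]
The boundary, initial and final values are read off from the definition of $u^N$.
\end{proof}

Continuous controls are supplied by the classical d'Alembert construction.

\begin{lemma}\label{dal}
Let $T\ge4$. All data $(w^0,w^1)\in L^2\times H^{-1}$ have a control $\kappa$, with solution $w$, such that
\begin{equation}\label{cost}
|w|_{L^2(Q)}+|\kappa|_{L^2}\le C\,|(w^0,w^1)|_{L^2\times H^{-1}},
\end{equation}
where $C$ does not depend on the data.
\end{lemma}

\begin{proof}
Let $W\in L^2$ be the primitive of $w^1$ with zero mean; then $|W|_{L^2}\le C|w^1|_{H^{-1}}$. Define $F\in L^2(\mathbb R)$ by $F(\pm s)=\frac12(W\pm w^0)(s-1)$ for $0<s<2$, and $F=0$ outside $(-2,2)$. Put
\[
w(t,x)=F(t+x+1)-F(t-x-1),\qquad \kappa(t)=F(t+2)-F(t-2).
\]
Such a pair satisfies \eqref{weak1} when $F$ is smooth, and hence, by density, for every $F\in L^2(\mathbb R)$. Since $w_t=\partial_x[F(t+x+1)+F(t-x-1)]$, the state $(w,w_t)$ equals $(w^0,w^1)$ at $t=0$ and vanishes for $t\ge4$. Finally, the left side of \eqref{cost} is at most $C|F|_{L^2(\mathbb R)}$.
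\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
By \eqref{Pi}, $(\Pi_Np,p)_N=|p|_{L^2}^2$ for $p\in V_N$. So $\Pi_N:V_N\to V_N$ is injective, and has an inverse $R_N$. Apply Lemma \ref{dal} to $(R_Nu^{0,N},R_Nu^{1,N})$, and then Proposition \ref{transfer}.
\end{proof}

\subsection{Convergence of the discrete controls: proof of Theorem \ref{th2}}\label{sec:conv}

\noindent\textbf{Step 1: The data.} We choose $(u^{0,N},u^{1,N})\to(u^0,u^1)$ in such a way that also
\begin{equation}\label{lift}
(R_Nu^{0,N},R_Nu^{1,N})\to(u^0,u^1)\quad\text{in }L^2\times H^{-1}.
\end{equation}
By \eqref{exact} and \eqref{Pi}, $\Pi_N$ and $R_N$ are the identity on $V_{N-1}$. So it suffices to take $u^{0,N},u^{1,N}\in V_{N-1}$ converging to $u^0$ in $L^2$ and to $u^1$ in $H^{-1}$.

Suppose now that one of the two data, call it $z$, is continuous on $[-1,1]$, and let $p^N\in V_N$ be its interpolant. We argue as Erd\H{o}s and Tur\'an \cite{ET}. For $p\in V_N$, \eqref{Pi} gives $|R_Np|^2_{L^2}=(p,R_Np)_N$, so $|R_Np|_{L^2}\le\sqrt3\,\|p\|_N$ by \eqref{equiv}. Thus, for a fixed $q\in V_M$ and $N>M$,
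\[
\max\big\{|p^N-q|_{L^2},\,|R_Np^N-q|_{L^2}\big\}\le\sqrt3\,\|p^N-q\|_N\le\sqrt3\,\|z-q\|_N .
\]
The right side tends to $\sqrt3\,|z-q|_{L^2}$: the quadrature converges on continuous functions, by \eqref{exact}, the positivity of the weights and the Weierstrass theorem. Since $|z-q|_{L^2}$ can be made arbitrarily small, $p^N$ and $R_Np^N$ tend to $z$ in $L^2$, and hence in $H^{-1}$.

\medskip
\noindent\textbf{Step 2: The boundary control.} A control exists by Lemma \ref{dal}. Let $f$ be any control and $u$ its solution. Let $w^N,\kappa^N$ be given by Lemma \ref{dal} for the data $(R_Nu^{0,N}-u^0,\,R_Nu^{1,N}-u^1)$. By \eqref{cost} and \eqref{lift}, $w^N\to0$ in $L^2(Q)$ and $\kappa^N\to0$ in $L^2(0,T)$. Proposition \ref{transfer}, applied to $u+w^N$, shows that
\[
f^N=f+\kappa^N,\qquad g_R^N=\sqrt\omega\,f^N-(u+w^N,e_R^N),\qquad g_L^N=-(u+w^N,e_L^N)
\]
are discrete controls for $(u^{0,N},u^{1,N})$, and $f^N\to f$.

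\medskip
\noindent\textbf{Step 3: The artificial controls.} Let $e$ be $e_R^N$ or $e_L^N$. Then $|e|_{L^2}\le\|e\|_N=1$ by \eqref{equiv}, and $e$ is orthogonal to $V_{N-1}$ in $L^2$ by \eqref{exact}. Therefore
\begin{equation}\label{small}
|(u(t)+w^N(t),e)|\le\operatorname{dist}_{L^2}(u(t),V_{N-1})+|w^N(t)|_{L^2}.
\end{equation}
The distance tends to zero for each $t$ and is at most $|u(t)|_{L^2}$. By dominated convergence, the right side tends to zero in $L^2(0,T)$. As $\omega\to0$, we conclude that $g_R^N,g_L^N\to0$ in $L^2(0,T)$. \qed

\begin{remark}
These discrete controls are built from a continuous trajectory, so the proof is not itself a numerical method. The controls that one computes from the discrete system alone are treated in the Appendix.
\end{remark}

\section{The 2-d wave equation}

Let $\Omega=(-1,1)^2$, with coordinates $(x,y)$. Let $\Gamma_1,\dots,\Gamma_4$ be the sides $x=1$, $y=1$, $x=-1$, $y=-1$, so that $\Gamma=\Gamma_1\cup\Gamma_2$. In place of Lemma \ref{dal} we use the classical controllability of the continuous equation \cite{Lions,Grisvard}: \emph{if $T>4\sqrt2$, all data in $L^2\times H^{-1}$ have a control in $L^2((0,T)\times\Gamma)$ that satisfies \eqref{cost}.}

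Let $\bN=(N_1,N_2)$, with $N_1,N_2\ge2$, and $V_\bN=V_{N_1}\otimes V_{N_2}$. A superscript $x$ or $y$ denotes an object of Section 2 taken in that variable, with degree $N_1$ or $N_2$ respectively. The discrete system of \cite{BC} asks that $u^\bN(t)\in\mathbb P_{N_1}\otimes\mathbb P_{N_2}$ satisfy
\begin{equation}\label{disc2}
u^\bN_{tt}-\Delta u^\bN=g_1^\bN(t,y)\,G_R^x+g_3^\bN(t,y)\,G_L^x+g_2^\bN(t,x)\,G_R^y+g_4^\bN(t,x)\,G_L^y
\end{equation}
at the interior nodes $(x_i,y_j)$, where it also takes the initial data $u^{0,\bN},u^{1,\bN}\in V_\bN$. Moreover $u^\bN=f^\bN$ at the nodes of $\Gamma$, and $u^\bN=0$ at the other boundary nodes. We call $f^\bN\in L^2((0,T)\times\Gamma)$ and $g_k^\bN\in L^2((0,T)\times\Gamma_k)$ discrete controls if $u^\bN$ and $u^\bN_t$ vanish at the interior nodes at time $T$.

The following results are stated in \cite{BC} for $T>4\sqrt2\,(2+N_1^{-1})(2+N_2^{-1})$ and one limit control.

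\begin{theorem}\label{th3}
If $T>4\sqrt2$, all data in $V_\bN\times V_\bN$ have discrete controls.
\end{theorem}

\begin{theorem}\label{th4}
Every $(u^0,u^1)\in L^2\times H^{-1}$ is the limit in $L^2\times H^{-1}$, as $\min(N_1,N_2)\to\infty$, of data in $V_\bN\times V_\bN$ with the following property. For every $T>4\sqrt2$ and every control $f$ of \eqref{wave}, these data have discrete controls such that
\[
f^\bN\to f\ \text{ in }L^2((0,T)\times\Gamma),\qquad g_k^\bN\to0\ \text{ in }L^2((0,T)\times\Gamma_k),\quad k=1,\dots,4.
\]
\end{theorem}

\begin{proof}[Proof of Theorems \ref{th3} and \ref{th4}]
We first extend Proposition \ref{transfer}. Define $\Pi_\bN:H^{-1}\to V_\bN$ by \eqref{Pi}, with the product quadrature; on $L^2$ it equals $\Pi^x\Pi^y$. Let $u$ solve \eqref{wave}, write $f_k=f|_{\Gamma_k}$, and put
\begin{gather*}
u^\bN=\Pi_\bN u+\Psi^x_{N_1}\,\Pi^yf_1+\Psi^y_{N_2}\,\Pi^xf_2,\\
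g_1^\bN=\Pi^y\Big(\sqrt{\omega^x}\,f_1-\int_{-1}^1u\,e_R^x\,dx\Big),\qquad
g_3^\bN=-\Pi^y\int_{-1}^1u\,e_L^x\,dx .
\end{gather*}
Define $g_2^\bN$ and $g_4^\bN$ symmetrically. The trace $f^\bN$ of $u^\bN$ is $\Pi^yf_1$ on $\Gamma_1$ and $\Pi^xf_2$ on $\Gamma_2$, and $u^\bN$ vanishes on $\Gamma_3\cup\Gamma_4$.

Fix an interior node $(x_i,y_j)$ and let $\psi=\Psi_i^x\Psi_j^y$. Apply Lemma \ref{key} on the line $y=y_j$, with $z=(\Pi^yu)(t,\cdot,y_j)$, $c=(\Pi^yf_1)(t,y_j)$ and $v=\Psi_i^x$. After multiplication by $\omega_j^y$ it reads
\[
\omega_i^x\omega_j^y\,\big(u^\bN_{xx}+g_1^\bN G_R^x+g_3^\bN G_L^x\big)(t,x_i,y_j)=(u,\psi_{xx})-\int_{\Gamma_1}f\,\psi_x .
\]
Add the analogous identity on the line $x=x_i$. By \eqref{weak}, the right sides add up to $\frac{d^2}{dt^2}(u,\psi)=\omega_i^x\omega_j^y\,u^\bN_{tt}(t,x_i,y_j)$. This is \eqref{disc2}. Hence each control for $(u^0,u^1)$ gives discrete controls for $(\Pi_\bN u^0,\Pi_\bN u^1)$. As $\Pi_\bN$ maps $V_\bN$ onto itself, Theorem \ref{th3} follows.

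For Theorem \ref{th4}, choose $u^{0,\bN},u^{1,\bN}\in V_{N_1-1}\otimes V_{N_2-1}$ converging to $u^0$ in $L^2$ and to $u^1$ in $H^{-1}$. They are fixed by $\Pi_\bN$. Let $u$ be the solution with control $f$. By \eqref{cost}, the data $(u^{0,\bN}-u^0,u^{1,\bN}-u^1)$ have controls $\kappa^\bN\to0$ with solutions $w^\bN\to0$, both in $L^2$. Apply the construction above to $u+w^\bN$ and $f+\kappa^\bN$.

The one-dimensional operators $\Pi_N$ are contractions of $L^2(-1,1)$, because $|\Pi_Nz|_{L^2}^2\le\|\Pi_Nz\|_N^2=(z,\Pi_Nz)$. They fix $V_{N-1}$, so they converge strongly to the identity. This gives $f^\bN\to f$, by dominated convergence in $t$. Finally, $g_k^\bN\to0$ follows from the contraction property, estimate \eqref{small} on almost every horizontal or vertical line, and dominated convergence.
\end{proof}

\section{A worked example}

Take $d=1$ and $N=2$. The nodes are $-1,0,1$, the weights are $\frac13,\frac43,\frac13$, and $G_R^N(0)=G_L^N(0)=\sqrt3/2$. For $\xi(t)=u^N(t,0)$, system \eqref{disc} is the single equation
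\[
\xi''+2\xi=f^N+\tfrac{\sqrt3}2\,(g_R^N+g_L^N).
\]
Proposition \ref{transfer} prescribes $\xi=\frac34(u,1-x^2)$, $f^N=f$ and $g_R^N+g_L^N=f/\sqrt3-\sqrt3\,(u,x^2)$. By \eqref{weak1}, $\xi''=\frac32f-\frac32(u,1)$. So both sides of the equation equal $\frac32f-\frac32(u,x^2)$, for every solution $u$ of \eqref{wave}.

\section{Appendix: the discrete HUM controls}

In \cite{BC} the discrete controls are obtained by minimizing a quadratic functional. We show here, for $d=1$, that these controls converge too, again without any information on the discrete spectrum.

Let $\eta:[0,T]\to[0,1]$ be continuous and equal to $1$ on an interval of length $4$. Let $X_N$ be the space of solutions $\phi:\mathbb R\to V_N$ of $(\phi_{tt}-\phi_{xx})(t,x_i)=0$, $0<i<N$. For $\phi\in X_N$ put
\begin{gather*}
B_N\phi=\big(\phi_x(t,1)-\omega\,\phi_{xx}(t,1),\ \sqrt\omega\,\phi_{xx}(t,1),\ \sqrt\omega\,\phi_{xx}(t,-1)\big),\\
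\ell_N(\phi)=(u^{1,N},\phi(0))_N-(u^{0,N},\phi_t(0))_N=(R_Nu^{1,N},\phi(0))-(R_Nu^{0,N},\phi_t(0)).
\end{gather*}
The functional of \cite{BC} is $J^N(\phi)=\frac12\int_0^T\eta\,|B_N\phi|^2dt-\ell_N(\phi)$.

Let $X$ be the space of finite energy solutions of the wave equation with zero boundary values, and let $\ell(\phi)=(u^1,\phi(0))-(u^0,\phi_t(0))$. By Parseval's identity on intervals of length $4$, $\int_0^T\eta\,\phi_x(t,1)^2dt$ is equivalent to the energy on $X$. So there is a unique $\hat\phi\in X$ such that
\begin{equation}\label{EL}
\int_0^T\eta\,\hat\phi_x(t,1)\,\phi_x(t,1)\,dt=\ell(\phi),\qquad\phi\in X.
\end{equation}
The function $\hat f=\eta\,\hat\phi_x(\cdot,1)$ is the weighted HUM control of \eqref{wave}.

\begin{theorem}\label{th5}
Let $T\ge4$ and let $\eta$ be as above. Assume that the discrete data satisfy \eqref{lift}, as do those chosen in Section \ref{sec:conv}. Then $J^N$ has a unique minimizer $\hat\phi^N\in X_N$, the components of $\eta B_N\hat\phi^N$ are discrete controls, and $\eta B_N\hat\phi^N\to(\hat f,0,0)$ in $L^2(0,T)^3$.
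\end{theorem}

\begin{proof}
The outline is the usual one, as in \cite{CM,BC}. The differences are that observability now comes from Proposition \ref{transfer}, and that Taylor polynomials replace the discrete eigenfunctions. The constants $C$ do not depend on $N$.

\medskip
\noindent\textbf{Step 1: Uniform bounds.} Let $u^N$ solve \eqref{disc} with $\mathbf f=(f^N,g_R^N,g_L^N)$, and let $\phi\in X_N$. Then $(u^N,\phi_{xx})_N=(u^N,\phi_{tt})_N+\omega f^N\phi_{xx}(t,1)$. Together with \eqref{G} and \eqref{green}, this gives
\[
\frac d{dt}\big[(u_t^N,\phi)_N-(u^N,\phi_t)_N\big]=-\mathbf f\cdot B_N\phi,
\]
where only the interior values of $u^N$ enter the bracket. Hence \eqref{final} holds if and only if
\begin{equation}\label{dual}
\int_0^T\mathbf f\cdot B_N\phi\,dt=\ell_N(\phi),\qquad\phi\in X_N.
\end{equation}
Use this, with $T=4$, for the discrete controls that Lemma \ref{dal} and Proposition \ref{transfer} attach to arbitrary data $(w^0,w^1)$. By \eqref{Pi}, \eqref{controls}, \eqref{cost} and $|e_R^N|_{L^2},|e_L^N|_{L^2}\le1$,
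\[
(w^1,\phi(0))-(w^0,\phi_t(0))\le C\,|(w^0,w^1)|_{L^2\times H^{-1}}\,|B_N\phi|_{L^2(0,4)} .
\]
The energy $E_N(\phi)=\|\phi_t\|_N^2+|\phi_x|_{L^2}^2$ is constant in time, since $(\phi_{tt},\phi_t)_N=(\phi_{xx},\phi_t)$. Taking the supremum over $(w^0,w^1)$, using \eqref{equiv} and translating in time, we get
\[
E_N(\phi)\le C\int_0^T\eta\,|B_N\phi|^2dt,\qquad\phi\in X_N.
\]
So $J^N$ has a unique minimizer, which satisfies
\begin{equation}\label{ELN}
\int_0^T\eta\,B_N\hat\phi^N\cdot B_N\phi\,dt=\ell_N(\phi),\qquad\phi\in X_N.
\end{equation}
By \eqref{dual}, it provides discrete controls. Put $\beta^N=\sqrt\eta\,B_N\hat\phi^N$. By \eqref{lift},
\[
|\beta^N|^2_{L^2}=\ell_N(\hat\phi^N)\le C\,E_N(\hat\phi^N)^{1/2}\le C\,|\beta^N|_{L^2},
\]
so $\beta^N$ and $E_N(\hat\phi^N)$ are bounded.

\medskip
\noindent\textbf{Step 2: Weak limits.} Any subsequence has a further subsequence along which $\beta^N\rightharpoonup\beta$ in $L^2(0,T)^3$ and $(\hat\phi^N,\hat\phi^N_t)\rightharpoonup(\chi,\chi_t)$ weakly-$*$ in $L^\infty(0,T;H_0^1\times L^2)$. If $v$ is a polynomial with $v(-1)=0$ and $N>\deg v$, then \eqref{exact} gives
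\[
\frac{d^2}{dt^2}(\hat\phi^N,v)+(\hat\phi^N_x,v_x)=(B_N\hat\phi^N)_1\,v(1).
\]
When $v(1)=0$, the functions $(\hat\phi^N,v)$ are thus bounded in $C^2[0,T]$, and so converge to $(\chi,v)$ in $C^1[0,T]$. These $v$ are dense in $H^1_0$. It follows that $\chi\in X$ and that the data of $\hat\phi^N$ at $t=0$ converge weakly in $H^1_0\times L^2$ to those of $\chi$. With \eqref{lift}, this yields $\ell_N(\hat\phi^N)\to\ell(\chi)$.

The choice $v=(1+x)/2$ shows that $(B_N\hat\phi^N)_1\to\chi_x(\cdot,1)$ in distributions. This sequence is locally bounded in $L^2$ on the set $\{\eta>0\}$, so $\beta_1=\sqrt\eta\,\chi_x(\cdot,1)$.

\medskip
\noindent\textbf{Step 3: Identification of the limit.} Let $\phi=\cos(\mu t+\theta)\,\sigma(x)$, where $\sigma(x)=\sin\mu(x+1)$, $\mu=n\pi/2$ for an integer $n\ge1$, and $\theta\in\mathbb R$. Let $\sigma^N\in V_N$ be the Taylor polynomial of degree $N$ of $\sigma$ at $0$, minus the affine function that has the same values at $\pm1$. Then $|\sigma^N-\sigma|_{C^2[-1,1]}=O(N^{-m})$ for every $m$.

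Define $\phi^N=\cos(\mu t+\theta)\,\sigma^N+r^N\in X_N$ by requiring $r^N(0)=r^N_t(0)=0$. At the interior nodes,
\[
r^N_{tt}-r^N_{xx}=\cos(\mu t+\theta)\,(\sigma^N_{xx}+\mu^2\sigma^N)=O(N^{-m}).
\]
Taking the discrete product with $r^N_t$ gives $E_N(r^N)^{1/2}=O(N^{-m})$ on $[0,T]$, and hence $r^N=O(N^{-m})$ uniformly in $Q$. By Markov's inequality, $\max_{[-1,1]}|p_x|\le N^2\max_{[-1,1]}|p|$ for $p\in\mathbb P_N$, the derivatives $r^N_x$ and $r^N_{xx}$ also tend to zero uniformly.

Thus $B_N\phi^N\to(\phi_x(\cdot,1),0,0)$ uniformly on $[0,T]$, and $\ell_N(\phi^N)\to\ell(\phi)$. Testing \eqref{ELN} with $\phi^N$ and passing to the limit shows that $\chi$ satisfies \eqref{EL} for this $\phi$. These functions span a dense subspace of $X$, so $\chi=\hat\phi$.

\medskip
\noindent\textbf{Step 4: Strong convergence.} We have $|\beta^N|^2_{L^2}=\ell_N(\hat\phi^N)\to\ell(\hat\phi)=|\beta_1|^2_{L^2}$. Therefore
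\[
|\beta^N-(\beta_1,0,0)|^2_{L^2}=|\beta^N|^2_{L^2}-2\int_0^T\beta^N_1\beta_1\,dt+|\beta_1|^2_{L^2}\to0 .
\]
The limit does not depend on the subsequence, so the whole sequence converges. Multiplying by $\sqrt\eta$ ends the proof.
\end{proof}

\end{document}
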